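# Parameter estimation in sensor networks with faulty transducers and arbitrary regressors: a convex approach

Claude

*Autonomous unpublished manuscript*

## Abstract

A network of $N$ sensors takes one noisy linear measurement per node of an $L$-dimensional parameter. Each transducer works independently with probability $p$ and otherwise reports only noise. Maximizing the likelihood is NP-hard, yet we show that nearly optimal estimation is tractable for every regressor matrix. When $p$ and the noise variance are known, one convex program attains a clipped squared error $O(p^{-2}L\ln N)$ at every signal-to-noise ratio (SNR), even if most sensors are faulty. Knowing the faulty sensors cannot reduce the worst-case error below order $L$, and for regressors of small leverage the program attains the exact minimax order $L/p^2$. When both quantities are unknown and $N\gtrsim L\ln N$, polynomially many such programs estimate the sensor output densities with total normalized squared error $O(L\ln N)$. If $p$ is bounded away from zero and one and a fixed fraction of the nodes have non-vanishing SNR, the parameter is recovered at the same rate. If the regressors are also well spread, one scoring step asymptotically attains the Cramér–Rao bound. The computations reduce to network sums and one minimum, and a bound on the norm of the parameter enters their number only logarithmically.

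*Keywords:* Convex estimation, Cramér–Rao bound, distributed estimation, leverage, minimax risk, sensor faults, wireless sensor networks.

## 1. Introduction

The nodes of a wireless sensor network are inexpensive and unattended, and a node often keeps communicating after its transducer has stopped responding [1]. Its reports then consist of noise, and treating them as valid biases the estimate. The natural benchmark is the *clairvoyant* estimator, which knows which reports to discard. The basic question is how closely a tractable distributed method can approach it.

Zhou et al. [2] interleave estimation of a scalar with hard decisions on the state of each node. Silva Pereira, López-Valcarce and Pagès-Zamora [3, 4] use soft decisions through the expectation-maximization (EM) algorithm. The model in [4] has a vector parameter, arbitrary known regressors, and unknown fault probability and noise variance. Under a Jacobian condition, it is proved there that stable fixed points of centralized EM locally attract a distributed iteration, termed DA-DEM. Simulations with Gaussian regressors show nearly clairvoyant performance at high SNR. The analysis does not bound the estimation error, however, since the fixed point reached need not be a good one.

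The model is a mixture of two linear regressions, one of which is zero. Finite-sample guarantees for two-component regression mixtures, whether by EM [5, 6] or by convex lifting [7], assume Gaussian or sub-Gaussian random regressors. For one known component, [8] gives an asymptotically normal moment estimator with a scalar random regressor. Results in robust regression allow more general regressors, but do not resolve the problem. The Huber estimator tolerates a majority of outliers if the errors are symmetric and the regressors well spread [9], whereas a fault always pulls the measurement toward zero. The distribution-free methods of [10, 11] handle adversarial outputs but need a majority of valid data, and [10] concerns noiseless measurements.

This paper gives a tractable estimator with finite-sample guarantees for arbitrary regressors in the model of [4]. To our knowledge it is the first. Errors are measured by the sum over the nodes of the squared signal error, in units of the noise variance and clipped at one. There are three main results.

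1. With $p$ and the noise variance known, a convex program has error $O(p^{-2}L\ln N)$ for every regressor matrix and every parameter value. For fixed $p$, this is within a logarithmic factor of the clairvoyant minimax risk *of the same matrix*. If the leverages are small, the logarithm disappears and the factor $p^{-2}$ is optimal.
2. With both unknown and $N\gtrsim L\ln N$, the output densities are estimated in polynomial time at a rate that is minimax up to a logarithm. The parameter itself is recovered with error $O(L\ln N)$ if $p$ stays away from $0$ and $1$ and a fixed fraction of the nodes have non-vanishing SNR.
3. If in addition no small set of nodes dominates any direction, one scoring step attains the Cramér–Rao bound (CRB) to first order. Here $L$ may grow almost linearly with $N$.

The starting point is that the *distribution function* of a sensor output is monotone in the signal, although its likelihood is not concave. A regularized logit of this function is an unbiased score with a convex potential, bounded variance, and mean slope at least of order $p$ at every SNR. Reducing the weight of a few influential nodes then removes the need for assumptions on the regressors.

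Several ingredients are borrowed. Monotone scores and leverage weights are classical in robust statistics [12], and estimating equations built on the conditional distribution function appear in [13]. The reweighting that we use is due to Cohen et al. [14], and a related normalization is used in [10]. Comparing gradient with curvature follows the pattern of [9]. The selection criterion is the integrated squared error [15], and the last step is Le Cam's one-step method [16].

Sec. 2 states the problem. Sec. 3 constructs the estimator and Sec. 4 describes its distributed computation. Sec. 5 contains the performance analysis and Sec. 6 concludes. Proofs are in the appendices.

*Notation:* Vectors and matrices are boldface. The symbol $\|\cdot\|$ denotes the Euclidean, spectral or $L^2(\mathbb R)$ norm, and $\|\boldsymbol u\|_{\boldsymbol J}^2=\boldsymbol u^T\boldsymbol J\boldsymbol u$. The $\mathcal N(0,\sigma^2)$ density is $\varphi_\sigma$, with $\varphi=\varphi_1$. The standard normal cumulative distribution function (cdf) is $\Phi$, and $Q=1-\Phi$. Positive constants $c,C$ are universal, $c_\beta,C_\beta$ depend only on $\beta$, and all may change between occurrences. The small universal constant $c_0$ is fixed. Throughout, $N$ exceeds a universal constant.

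## 2. Problem statement

Node $i$ observes

$$y_i=a_im_i+w_i,\qquad m_i=\boldsymbol h_i^T\boldsymbol x,\qquad i=1,\dots,N, \tag{1}$$

where the $a_i\sim\mathrm{Bernoulli}(p)$ and $w_i\sim\mathcal N(0,\sigma^2)$ are all independent, $0<p\le1$ and $\sigma>0$. The matrix $\boldsymbol H\in\mathbb R^{N\times L}$ with rows $\boldsymbol h_i^T$ is deterministic, known and of rank $L$. The density and cdf of an observation with signal $m$ are

$$\begin{aligned}f(y|m,\sigma,p)&=(1-p)\varphi_\sigma(y)+p\,\varphi_\sigma(y-m),\\ F(y|m,\sigma,p)&=(1-p)\Phi(y/\sigma)+p\,\Phi((y-m)/\sigma).\end{aligned} \tag{2}$$

We write $\boldsymbol\theta=(\boldsymbol x,\ln\sigma,p)$ and $f_i=f(\cdot|m_i,\sigma,p)$. The error of an estimate $\boldsymbol z$ of $\boldsymbol x$ is

$$\mathcal E(\boldsymbol z)=\sum_{i=1}^N\min\left\{1,\ \frac{(\boldsymbol h_i^T(\boldsymbol z-\boldsymbol x))^2}{\sigma^2}\right\}. \tag{3}$$

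Some clipping is unavoidable, since a direction may be observed only by sensors that have failed. It is harmless when the network is redundant. Suppose that every set of at most $K$ nodes carries at most half of $\|\boldsymbol H\boldsymbol u\|^2$, for every $\boldsymbol u$. Since at most $\mathcal E(\boldsymbol z)$ terms of (3) are clipped,

$$\mathcal E(\boldsymbol z)\le K\quad\Longrightarrow\quad\|\boldsymbol H(\boldsymbol z-\boldsymbol x)\|^2\le2\sigma^2\mathcal E(\boldsymbol z). \tag{4}$$

The vector $\boldsymbol\theta$ is not always identifiable, as the case $\boldsymbol x=\boldsymbol0$ shows. For $\boldsymbol\theta'=(\boldsymbol z,\ln\sigma',p')$, with densities $f_i'=f(\cdot|\boldsymbol h_i^T\boldsymbol z,\sigma',p')$, we therefore also use

$$\mathcal D(\boldsymbol\theta')=\sigma\sum_{i=1}^N\|f_i'-f_i\|^2. \tag{5}$$

The two losses are linked by the identity

$$\sigma\|f(\cdot|m',\sigma,p)-f(\cdot|m,\sigma,p)\|^2=\frac{p^2}{\sqrt\pi}\left(1-e^{-(m'-m)^2/(4\sigma^2)}\right). \tag{6}$$

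Maximum likelihood estimation is intractable for worst-case data. The next result adapts the reduction of [17] for noiseless mixtures and is proved in Appendix B.

**Proposition 1.** *Given $\boldsymbol H$ and $\boldsymbol y$, it is NP-hard to approximate the maximum over $\boldsymbol x$ of the log-likelihood within an additive error of $0.1$, even for known $p=1/2$ and $\sigma=1$.*

## 3. Centralized Convex Estimator

### 3.1. Score and weights

Fix trial values $\tilde\sigma>0$ and $\tilde p\in(0,1]$, and define

$$\psi(y,m)=g\big(F(y|m,\tilde\sigma,\tilde p)\big),\qquad g(u)=\ln\frac{u+\tilde p}{1-u+\tilde p}. \tag{7}$$

This score decreases in $m$. If the trial values are correct, $F(y_i|m_i,\sigma,p)$ is uniform on $[0,1]$. Then $\psi(y_i,m_i)$ has a symmetric law that does not depend on $m_i$.

For weights $\lambda_i\in[0,1]$, consider the convex function

$$U(\boldsymbol z)=-\sum_{i=1}^N\lambda_i\int_0^{\boldsymbol h_i^T\boldsymbol z}\psi(y_i,m)\,dm,\qquad\nabla U(\boldsymbol z)=-\boldsymbol H^T\boldsymbol\Lambda\boldsymbol\psi(\boldsymbol z). \tag{8}$$

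Here $\boldsymbol\Lambda=\mathrm{diag}\{\lambda_i\}$, and $\boldsymbol\psi(\boldsymbol z)$ has entries $\psi(y_i,\boldsymbol h_i^T\boldsymbol z)$. Without weights, one faulty node with a very large regressor could dictate the minimizer.

Let $\boldsymbol\Pi$ be the orthogonal projector onto the range of $\boldsymbol\Lambda\boldsymbol H$. Its diagonal entries $\tau_i$ are the *leverages* of $\boldsymbol\Lambda\boldsymbol H$, and $\sum_i\tau_i\le L$. We call the weights *$\epsilon$-admissible* if

$$\max_i\tau_i\le\epsilon,\qquad\#\{i:\lambda_i<1\}\le2L/\epsilon. \tag{9}$$

Such weights exist for every $\boldsymbol H$ and $\epsilon>0$ [14, Lemma 1]. Unless stated otherwise, $\epsilon=c_0\tilde p^2/\ln(3N)$.

We call $\boldsymbol z$ *acceptable* if $\|\boldsymbol\Pi\boldsymbol\psi(\boldsymbol z)\|\le c_0\tilde p$. Every minimizer of $U$ is acceptable, and any acceptable point may serve as the estimate.

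### 3.2. Unknown fault probability and noise variance

We compute an estimate $\boldsymbol z$ for each pair $(\tilde\sigma,\tilde p)$ in a list, using the routine of Sec. 4. Among the resulting candidates $\boldsymbol\theta'=(\boldsymbol z,\ln\tilde\sigma,\tilde p)$, we select a minimizer $\hat{\boldsymbol\theta}$ of

$$M(\boldsymbol\theta')=\sum_{i=1}^N\left[\|f_i'\|^2-2f_i'(y_i)\right]. \tag{10}$$

Each term has a closed form. The range of $\tilde\sigma$ is determined by the data:

$$\mathcal I=[sN^{-2},\,sN^5],\qquad s=\min\Big\{\min_i|y_i|,\ \min_{\boldsymbol z}\|\boldsymbol y-\boldsymbol H\boldsymbol z\|\Big\}.$$

The *full search* uses all pairs with $(\ln\tilde\sigma,\tilde p)\in N^{-1}\mathbb Z^2$, $\tilde\sigma\in\mathcal I$ and $0<\tilde p\le1$. There are $O(N^2\ln N)$ of them.

The *multilevel search* applies when the constant $\beta$ of Assumption 1 below is known. Level $k$ uses the lattice $\delta_k\mathbb Z^2$, with $\delta_k=2^{-k}\delta_0$, restricted to $\tilde\sigma\in\mathcal I$ and $\beta/2\le\tilde p\le1$. Level $0$ tries all these points. Level $k+1$ tries only those within distance $K_\beta\delta_k$ of the pair selected at level $k$. The last level is the first with $N\delta_k^2\le L\ln N$. The constants $\delta_0$ and $K_\beta$ depend only on $\beta$, so at most $C_\beta\ln N$ pairs are tried.

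## 4. Distributed Implementation

The function $U$ is a sum of local convex terms with Lipschitz gradients. Consider a connected network with a symmetric consensus matrix as in [4]. Whenever $U$ has a minimizer, the EXTRA iteration with a small constant stepsize drives all nodes to a common minimizer from any initialization [18]. Once the weights are set, it exchanges $L$ numbers per iteration, compared with $O(L^2)$ for DA-DEM.

Table 1 gives an alternative routine with an explicit complexity bound, which also computes the weights. We count exact real operations, including evaluations of $\exp$, $\ln$ and $\Phi$ and Gaussian draws, and exact network sums. Such sums can be obtained by finite-time consensus [19]. The routine needs a bound $X\ge\|\boldsymbol x\|$, $X>0$, which affects its running time but not its error bound. The searches of Sec. 3.2 additionally need one sum per candidate, and a few sums and a network minimum for $s$.

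**Table 1: Estimation of $\boldsymbol x$ for a trial pair $(\tilde\sigma,\tilde p)$**

> Set $\epsilon=c_0\tilde p^2/\ln(3N)$, $\eta=\tilde\sigma/(NX)$ and $B=\ln(N+X\|\boldsymbol H\|/\tilde\sigma)$. If $L/\epsilon>N$, return $\boldsymbol0$.
>
> 1. *Regularization.* For each coordinate vector $\boldsymbol e_j$ of $\mathbb R^L$, one node simulates $\lceil1/\epsilon\rceil$ virtual sensors with regressor $\eta\boldsymbol e_j$ and independent $\mathcal N(0,\tilde\sigma^2)$ outputs. They take part in steps 2 and 3 only.
> 2. *Weights.* Start from $\lambda_i=1$. Compute $\boldsymbol G=\sum_i\lambda_i^2\boldsymbol h_i\boldsymbol h_i^T$. Each sensor with $\lambda_i^2\boldsymbol h_i^T\boldsymbol G^{-1}\boldsymbol h_i>\epsilon$ halves $\lambda_i^2$. Repeat until no weight changes.
> 3. *Minimization.* Run $CL^2B$ steps of the ellipsoid method for $U$ on the ball $\|\boldsymbol z\|\le N^3X$. Return the visited point with the smallest value of $\|\boldsymbol\Pi\boldsymbol\psi(\boldsymbol z)\|^2=\nabla U^T\boldsymbol G^{-1}\nabla U$.

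## 5. Performance Analysis

### 5.1. Error of the convex program

The first theorem, proved in Appendix A, allows the data to deviate from the trial model. This is what later permits $p$ and $\sigma$ to be unknown. Let $\rho(t)=\min\{t^2,|t|\}$.

**Theorem 1.** *Let $\boldsymbol H$ and $\boldsymbol x$ be arbitrary, let $0<\epsilon\le c_0\tilde p^2/\ln N$, and fix $\epsilon$-admissible weights.*

*(a) Suppose that the $y_i$ are independent, with continuous cdfs $F_i$ satisfying*

$$\sup_y|F_i(y)-F(y|m_i,\tilde\sigma,\tilde p)|\le\delta\le c_0\tilde p^2\quad\text{for all }i. \tag{11}$$

*With probability at least $1-N^{-3}$, $U$ has a minimizer and every acceptable $\boldsymbol z$ satisfies*

$$\sum_{i=1}^N\rho\left(\frac{\lambda_i\boldsymbol h_i^T(\boldsymbol z-\boldsymbol x)}{\tilde\sigma}\right)\le C\left(\frac{L\ln N}{\tilde p^2}+\frac{N\delta^2}{\tilde p^4}\right). \tag{12}$$

*(b) Under model (1), take $(\tilde\sigma,\tilde p)=(\sigma,p)$ and $\epsilon=c_0p^2/\ln(3N)$. Let $\hat{\boldsymbol x}$ be acceptable whenever such a point exists. With probability at least $1-N^{-3}$,*

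$$\mathcal E(\hat{\boldsymbol x})\le CL\ln N/p^2. \tag{13}$$

*If the leverages of $\boldsymbol H$ are at most $\epsilon$ and all $\lambda_i=1$, then $\mathbb E\{\mathcal E(\hat{\boldsymbol x})\}\le CL/p^2$.*

The bounds involve neither the SNR nor the conditioning of $\boldsymbol H$. Since $\mathcal E\le N$, (13) also holds in expectation. Appendix B shows that Table 1 achieves the same accuracy as (13).

**Proposition 2.** *The routine of Table 1 uses $O(B\min\{N,L/\epsilon\})$ network sums of $L\times L$ matrices, $O(BL^2)$ sums of $L$-vectors, and a number of operations polynomial in $N$ and $B$. If $\|\boldsymbol x\|\le X$ and the observations are as in Theorem 1(a), then with probability at least $1-N^{-3}$ its output satisfies*

$$\sum_{i=1}^N\min\left\{1,\frac{(\boldsymbol h_i^T(\boldsymbol z-\boldsymbol x))^2}{\tilde\sigma^2}\right\}\le C\left(\frac{L\ln N}{\tilde p^2}+\frac{N\delta^2}{\tilde p^4}\right). \tag{14}$$

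### 5.2. Unknown fault probability and noise variance

As the SNR vanishes, the data depend on $(\boldsymbol x,p)$ to first order only through $p\boldsymbol x$. Separating the two factors requires some signal strength.

**Assumption 1.** *For some $\beta\in(0,1/2]$, one has $\beta\le p\le1-\beta$, and $|m_i|\ge\beta\sigma$ for at least $\beta N$ nodes.*

**Theorem 2.** *Consider model (1) with arbitrary $\boldsymbol H$, $\|\boldsymbol x\|\le X$, and unknown $\sigma>0$ and $p\in(0,1]$.*

*(a) If $N\ge CL\ln N$, the full search satisfies, with probability at least $1-N^{-2}$,*

$$\mathcal D(\hat{\boldsymbol\theta})\le CL\ln N. \tag{15}$$

*(b) If Assumption 1 holds and $N\ge C_\beta L\ln N$, each of the two searches satisfies, with probability at least $1-N^{-2}$,*

$$\mathcal E(\hat{\boldsymbol x})+N(\hat p-p)^2+N\ln^2(\hat\sigma/\sigma)\le C_\beta L\ln N. \tag{16}$$

*On these events, the running time is polynomial in $N$ and $\ln(N+X\|\boldsymbol H\|/\sigma)$.*

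The proof is in Appendix C. The constant $\beta$ may be arbitrarily small, and there is no upper limit on the SNR of any node.

### 5.3. Lower bounds

**Theorem 3.** *Let $p$ and $\sigma$ be known.*

*(a) For every $\boldsymbol H$, every estimator satisfies $\sup_{\boldsymbol x}\mathbb E\{\mathcal E\}\ge cL$, even if it is given $a_1,\dots,a_N$.*

*(b) If the leverages of $\boldsymbol H$ are at most $c_0p^2/\ln N$, every estimator based on $\boldsymbol y$ satisfies $\sup_{\boldsymbol x}\mathbb E\{\mathcal E\}\ge cL/p^2$ and $\sup_{\boldsymbol x}\mathbb E\{\mathcal D\}\ge cL$. The last bound persists if each term of $\mathcal D$ is clipped at one.*

The proof is in Appendix D. By Theorems 1 and 3, ignorance of the faulty set raises the minimax risk of any network by a factor of at most $Cp^{-2}\ln N$. For small leverages the minimax risk is of exact order $L/p^2$, and (15) is optimal up to its logarithm.

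### 5.4. Attaining the Cramér–Rao bound

**Assumption 2.** *With $\gamma=(\ln N)^{-10}$, every set $\mathcal S$ of at most $L/\gamma$ nodes satisfies $\sum_{i\in\mathcal S}(\boldsymbol h_i^T\boldsymbol u)^2\le\gamma\|\boldsymbol H\boldsymbol u\|^2$ for all $\boldsymbol u$.*

This is a spreadness condition of the type used in [9]. It holds whenever the leverages of $\boldsymbol H$ are at most $\gamma^2/L$. It also holds with high probability for i.i.d. Gaussian regressors if $N\ge L\ln^{22}N$, by the usual singular value bounds and a union bound over $\mathcal S$.

Let $\boldsymbol S(\cdot)$ be the gradient of the log-likelihood and $\boldsymbol J(\cdot)$ the Fisher information matrix. Both are sums of local terms. Starting from either estimate in Theorem 2, set

$$\hat{\boldsymbol\theta}_+=\hat{\boldsymbol\theta}+\boldsymbol J(\hat{\boldsymbol\theta})^{-1}\boldsymbol S(\hat{\boldsymbol\theta}). \tag{17}$$

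**Theorem 4.** *Let $\|\boldsymbol x\|\le X$, let Assumptions 1 and 2 hold, let $N\ge C_\beta$, and write $\boldsymbol J=\boldsymbol J(\boldsymbol\theta)$. With probability at least $1-C_\beta/\ln N$, (17) is well defined and*

$$\big\|\hat{\boldsymbol\theta}_+-\boldsymbol\theta-\boldsymbol J^{-1}\boldsymbol S(\boldsymbol\theta)\big\|_{\boldsymbol J}^2\le C_\beta L/\ln N. \tag{18}$$

The proof is in Appendix E. The leading term $\boldsymbol J^{-1}\boldsymbol S(\boldsymbol\theta)$ has zero mean and covariance $\boldsymbol J^{-1}$, which is the CRB. Its squared $\boldsymbol J$-norm has mean $L+2$, so the remainder in (18) is of smaller order. In this sense the CRB is attained, uniformly over all networks that satisfy the assumptions with a given $\beta$.

## 6. Conclusion

Estimation with randomly failing transducers does not require a search through a multimodal likelihood. A convex program built from the output cdf is nearly minimax for every regressor matrix when the noise variance and a fixed fault probability are known. Under Assumption 1 the same rate is reached without this knowledge, and Assumption 2 then yields first-order efficiency.

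The results are theoretical. We have not optimized the constants or the powers of $\ln N$, and the full search, although polynomial, is expensive. It remains open whether the logarithm in (13) can be removed for all matrices.

## Appendix A. Proof of Theorem 1

Rescale so that $\tilde\sigma=1$, and write $\tilde F(y|m)=F(y|m,1,\tilde p)$.

**Curvature.** Define the independent variables

$$\kappa_i=\min_{|t|\le1}\{-\partial_m\psi(y_i,m_i+t)\},\qquad-\partial_m\psi(y,m)=\tilde p\,\varphi(y-m)\,g'(\tilde F(y|m)).$$

Since $g'(u)=(u+\tilde p)^{-1}+(1-u+\tilde p)^{-1}\le2/\tilde p$, we have $0\le\kappa_i\le1$. We claim that

$$\mathbb E\kappa_i\ge\mu\triangleq\varphi(2)\tilde p/18. \tag{A.1}$$

As $\psi(-y,-m)=-\psi(y,m)$, we may assume $m_i\ge0$. If $y_i\in[m_i,m_i+1]$ and $|t|\le1$, then $1-\tilde F(y_i|m_i+t)\le Q(m_i)+\tilde p$. On this event, therefore,

$$\kappa_i\ge\frac{\tilde p\,\varphi(2)}{Q(m_i)+2\tilde p}.$$

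Because $Q(m_i+1)\le e^{-1/2}Q(m_i)$, its probability under $\tilde F(\cdot|m_i)$ is at least

$$\tfrac13\big[(1-\tilde p)Q(m_i)+\tilde p\big]\ge\tfrac13\max\{Q(m_i),\tilde p\}\ge\tfrac19\big[Q(m_i)+2\tilde p\big].$$

Its true probability is smaller by at most $2\delta\le\tilde p/9$, which is at most half of the last expression. This proves (A.1).

Put $\boldsymbol v=\boldsymbol\Lambda\boldsymbol H(\boldsymbol z-\boldsymbol x)$. Monotonicity of $\psi$ and $|v_i|\le|\boldsymbol h_i^T(\boldsymbol z-\boldsymbol x)|$ give

$$(\boldsymbol z-\boldsymbol x)^T\nabla U(\boldsymbol z)=-\boldsymbol v^T\boldsymbol\psi(\boldsymbol z)\ge\sum_i\kappa_i\rho(v_i)-\boldsymbol v^T\boldsymbol\psi(\boldsymbol x). \tag{A.2}$$

**Geometry.** For $R\ge1$, let $\mathcal V_R$ be the compact set of all $\boldsymbol v$ in the range of $\boldsymbol\Pi$ with $\sum_i\rho(v_i)\le R$. Split $\boldsymbol v\in\mathcal V_R$ according to whether $|v_i|\le1$. The first part has Euclidean norm at most $\sqrt R$, and the second has $\ell_1$ norm at most $R$. Hence $\|\boldsymbol v\|\le2R$, $\|\boldsymbol v\|_1\le\sqrt{NR}+R$, and for every $\boldsymbol u$,

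$$|\boldsymbol u^T\boldsymbol v|=|(\boldsymbol\Pi\boldsymbol u)^T\boldsymbol v|\le\sqrt R\,\|\boldsymbol\Pi\boldsymbol u\|+R\,\|\boldsymbol\Pi\boldsymbol u\|_\infty. \tag{A.3}$$

We have $\sum_j\Pi_{ij}^2=\tau_i\le\epsilon$ and $|\Pi_{ij}|\le\sqrt{\tau_i\epsilon}$. Taking a coordinate vector in (A.3) gives $|v_i|\le\sqrt{\epsilon R}+\epsilon R$, so $\rho(v_i)\le4\epsilon R$. Consequently,

$$\sum_i\rho(v_i)^2\le4\epsilon R^2\quad\text{on }\mathcal V_R. \tag{A.4}$$

**Fluctuation of the curvature.** Let $Z_R=\sup_{\mathcal V_R}\sum_i(\mathbb E\kappa_i-\kappa_i)\rho(v_i)$, and let $\boldsymbol\zeta$ be a vector of independent random signs. The functions $\kappa_i\rho$ are 2-Lipschitz and vanish at zero. The symmetrization and contraction inequalities [20, Ch. 11], followed by (A.3), give

$$\mathbb EZ_R\le C\,\mathbb E\sup_{\mathcal V_R}|\boldsymbol\zeta^T\boldsymbol v|\le C\big(\sqrt{RL}+R\sqrt{\epsilon\ln N}\big).$$

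The last step uses $\mathbb E\|\boldsymbol\Pi\boldsymbol\zeta\|^2\le L$ and the fact that each entry of $\boldsymbol\Pi\boldsymbol\zeta$ is sub-Gaussian with variance proxy $\epsilon$.

A convex $A$-Lipschitz function of independent $[0,1]$-valued variables exceeds its mean by $t$ with probability at most $e^{-t^2/(2A^2)}$ [20, Thm. 6.10]. By (A.4), this applies to $Z_R$ with $A=2R\sqrt\epsilon$. Thus, for each fixed $R$, with probability at least $1-N^{-5}$,

$$Z_R\le C\big(\sqrt{RL}+R\sqrt{c_0}\,\tilde p\big). \tag{A.5}$$

**The score at the true parameter.** Write $\boldsymbol\psi(\boldsymbol x)=\boldsymbol\xi+\boldsymbol b$, where $\xi_i=g(F_i(y_i))$. By (11), $|b_i|\le2\delta/\tilde p$. The $\xi_i$ are independent and symmetric. Since $|g(u)|\le|\ln(u/(1-u))|$, they satisfy $\Pr(|\xi_i|>t)\le2e^{-t}$. In particular, $\mathbb E\|\boldsymbol\Pi\boldsymbol\xi\|^2\le CL$.

By Bernstein's inequality, with probability at least $1-N^{-4}$, for all $i$,

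$$|(\boldsymbol\Pi\boldsymbol\xi)_i|\le C\big(\sqrt{\tau_i\ln N}+\sqrt{\tau_i\epsilon}\,\ln N\big)\le C\sqrt{\tau_i\ln N}.$$

On this event,

$$\|\boldsymbol\Pi\boldsymbol\xi\|_\infty\le C\sqrt{c_0}\,\tilde p,\qquad\|\boldsymbol\Pi\boldsymbol\xi\|^2\le CL\ln N. \tag{A.6}$$

**Localization.** Assume (A.5) and (A.6). If $\sum_i\rho(v_i)=R$, then (A.1)–(A.3) yield

$$-\boldsymbol v^T\boldsymbol\psi(\boldsymbol z)\ge\mu R-C\sqrt{c_0}\,\tilde pR-C\sqrt R\left(\sqrt L+\|\boldsymbol\Pi\boldsymbol\xi\|+\frac{\delta\sqrt N}{\tilde p}\right),$$

with $C$ independent of $c_0$. Fix $c_0$ small enough. For a large universal $C_1$, the right side is at least $\mu R/2$ whenever

$$R\ge R_*\triangleq\frac{C_1}{\tilde p^2}\left(L+\|\boldsymbol\Pi\boldsymbol\xi\|^2+\frac{N\delta^2}{\tilde p^2}\right).$$

The function $U$ depends on $\boldsymbol z$ only through $\boldsymbol v$, and it then increases radially at the boundary of $\mathcal V_R$. Its minimum over $\mathcal V_R$ is therefore interior and, by convexity, global.

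Suppose now that $\boldsymbol v\notin\mathcal V_R$, and choose $t\in(0,1)$ with $\sum_i\rho(tv_i)=R$. By convexity,

$$2R\,\|\boldsymbol\Pi\boldsymbol\psi(\boldsymbol z)\|\ge-t\boldsymbol v^T\boldsymbol\psi(\boldsymbol z)\ge-t\boldsymbol v^T\boldsymbol\psi\big(\boldsymbol x+t(\boldsymbol z-\boldsymbol x)\big)\ge\mu R/2.$$

Since $\mu/4>c_0\tilde p$, the point $\boldsymbol z$ is not acceptable. By (A.6), we may take for $R$ the right side of (12). This proves (a).

For (b), set $\delta=0$. The nodes with $\lambda_i<1$ contribute at most $2L/\epsilon$ to $\mathcal E$, and (12) controls the others. This gives (13).

If all weights equal one, apply (A.5) simultaneously to the powers of two in $[1,2N]$. With probability at least $1-N^{-3}$ we get $\mathcal E(\hat{\boldsymbol x})\le2R_*$, the case $R_*>N$ being trivial. Hence $\mathbb E\mathcal E\le2\mathbb ER_*+N^{-2}\le CL/p^2$. ∎

## Appendix B. Proofs of Propositions 1 and 2

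**Proposition 1.** The NP-complete Partition problem asks whether positive integers $k_1,\dots,k_n$ admit signs with $\sum_j\pm k_j=0$. Let $Y=C\sum_jk_j$, with $C$ a large integer, and let $\boldsymbol x=(x_0,\dots,x_n)$. One sensor measures $x_0$ and reports $Y$. The others measure $x_j-x_0$ and $x_j+x_0$ for $1\le j\le n$, and $\sum_jk_jx_j$, and report zero. With $\omega(t)=\ln(1+e^{-t^2/2})\le\ln2$, the log-likelihood is a known constant plus

$$\ln\big(e^{-(Y-x_0)^2/2}+e^{-Y^2/2}\big)+\sum_{j=1}^n\big[\omega(x_j-x_0)+\omega(x_j+x_0)\big]+\omega\Big(\sum_{j=1}^nk_jx_j\Big).$$

If suitable signs exist, $x_0=Y$ and $x_j=\pm Y$ give a value of at least $(n+1)\ln2$.

Conversely, suppose the value is at least $(n+\frac12)\ln2$. The first term is then at least $-(n+\frac12)\ln2$, which forces $x_0\ge Y/2$. The first term and the smaller terms of the $n$ brackets total at most $(n+1)e^{-Y^2/8}\le\frac14\ln2$. Each of the other $n+1$ terms must then be at least $\frac14\ln2$, so its argument has modulus at most 2. The corresponding signs satisfy $|\sum_j\pm k_j|\le4(1+\sum_jk_j)/Y<1$ and solve Partition. The gap $\frac12\ln2$ exceeds $0.2$. ∎

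**Proposition 2.** If $L/\epsilon>N$, (14) is trivial. Otherwise there are at most $3N$ real and virtual sensors. Set $\tilde\sigma=1$ and $n=\lceil1/\epsilon\rceil$.

Each virtual row is one of $n$ identical rows, so its leverage is at most $1/n\le\epsilon$ and its weight stays at one. Thus $\boldsymbol G\succeq n\eta^2\boldsymbol I$. A row with $\lambda_i\|\boldsymbol h_i\|\le\eta$ has leverage at most $\epsilon$, so each weight is reduced $O(B)$ times.

Since $\boldsymbol G$ only decreases, a sensor has leverage above $\epsilon/2$ at all times after its first reduction. The leverages sum to $L$, so at most $2L/\epsilon$ sensors are ever affected. Step 2 therefore ends after $O(BL/\epsilon)$ rounds, with admissible weights that do not depend on the observations.

The virtual outputs satisfy (11) with deviation at most $\eta X=1/N\le c_0\tilde p^2$. Apply Theorem 1(a) to the enlarged network, with $\max\{\delta,1/N\}$ in place of $\delta$. The additional term is $O(1/(N\tilde p^4))=O(1/\tilde p^2)$. Adding $2L/\epsilon$ for the reweighted nodes, we obtain (14) for every acceptable point.

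It remains to show that step 3 visits one. The right side of (12) is at most $CN$, so the virtual rows show that a minimizer $\boldsymbol z_*$ satisfies $\eta\|\boldsymbol z_*-\boldsymbol x\|\le CN$. Hence $\|\boldsymbol z_*\|\le N^3X$. The gradient of $U$ is $\Gamma$-Lipschitz with $\Gamma=\|\boldsymbol H\|^2+n\eta^2$, so $U$ varies by at most $2\Gamma N^6X^2$ on the ball.

After $k$ steps on a ball, the ellipsoid method (bisection if $L=1$) has visited a point whose suboptimality is at most $Ce^{-ck/L^2}$ times this variation [21, Sec. 2.2]. At that point,

$$\|\boldsymbol\Pi\boldsymbol\psi\|^2\le\frac{\|\nabla U\|^2}{\eta^2}\le\frac{2\Gamma(U-\min U)}{\eta^2}\le CN^8(\Gamma X^2)^2e^{-ck/L^2}.$$

Since $\Gamma X^2\le X^2\|\boldsymbol H\|^2+1$ and $c_0\tilde p\ge1/N$, taking $k=CL^2B$ suffices. ∎

## Appendix C. Proof of Theorem 2

We work in units in which $\sigma=1$. The search lattices remain deterministic. Every density of the form (2) satisfies

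$$\frac1{4\sqrt\pi\,\sigma'}\le\|f(\cdot|m',\sigma',p')\|^2\le\frac1{2\sqrt\pi\,\sigma'}. \tag{C.1}$$

**Lemma 1.** *Let $N\ge CL\ln N$. With probability at least $1-N^{-3}$, all $\boldsymbol\theta'$ with $N^{-6}\le\sigma'\le N^6$ satisfy*

$$|M(\boldsymbol\theta')-M(\boldsymbol\theta)-\mathcal D(\boldsymbol\theta')|\le\tfrac12\mathcal D(\boldsymbol\theta')+CL\ln N.$$

*Proof.* The left side equals $2|\Xi|$, where $\Xi$ is the centered sum of the variables $f_i'(y_i)-f_i(y_i)$. Since $f_i\le1$, their variances total at most $\mathcal D=\mathcal D(\boldsymbol\theta')$. For fixed $\boldsymbol\theta'$, Bernstein's inequality gives, with probability at least $1-2e^{-t}$,

$$|\Xi|\le C\sqrt{\mathcal Dt}+Ct\max\{1,1/\sigma'\}.$$

If $\sigma'<1/8$, (C.1) implies $\|f_i'\|\ge2\|f_i\|$, and hence $\mathcal D\ge cN/\sigma'$. For $t\le cN$, it follows in all cases that $2|\Xi|\le\mathcal D/2+Ct$.

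To make this uniform, mark for each $i$ the points $jN^{-20}$ and $m_i+jN^{-20}$, for integers $|j|\le N^{40}$. The hyperplanes on which some $\boldsymbol h_i^T\boldsymbol z$ equals one of its marked points divide $\mathbb R^L$ into at most $N^{CL}$ cells of all dimensions. Refine these with squares of side $N^{-20}$ in $(\sigma',p')$. The number of cells remains at most $N^{CL}$.

Within a cell, each $\boldsymbol h_i^T\boldsymbol z$ either varies by at most $N^{-20}$ or stays at distance at least $N^{20}$ from both $0$ and $m_i$. The quantities $f_i'(y_i)$, $\int f_i'f_i$ and $\|f_i'\|^2$ are combinations of Gaussian kernels with widths in $[N^{-6},2N^6]$, and have Lipschitz constants $O(N^{12})$. If $\max_i|w_i|\le N$, the kernels involving a distant $\boldsymbol h_i^T\boldsymbol z$ are exponentially small. On this event, $M$ and $\mathcal D$ vary by $O(1)$ within each cell. A union bound over one fixed point per cell, with $t=CL\ln N$, completes the proof. ∎

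**Lemma 2.** *Let $\boldsymbol\vartheta=(m,0,p)$ with $|m|\ge\beta$ and $p\in[\beta,1-\beta]$, and let $\boldsymbol\vartheta'=(m',\ln\sigma',p')$ be arbitrary. The corresponding densities satisfy*

$$\|f_{\boldsymbol\vartheta'}-f_{\boldsymbol\vartheta}\|\ge c_\beta\min\{1,\|\boldsymbol\vartheta'-\boldsymbol\vartheta\|\}.$$

*Proof.* Otherwise there is a sequence of pairs along which the left side divided by the minimum tends to zero. By (C.1), $\sigma'$ stays in a compact subset of $(0,\infty)$. Pass to a subsequence on which $p,p',\sigma'$ converge, and $m$ and $m'-m$ converge in $[-\infty,\infty]$. After translation by $m$, the densities are

$$p\varphi(y)+(1-p)\varphi(y+m)\quad\text{and}\quad p'\varphi_{\sigma'}(y-m'+m)+(1-p')\varphi_{\sigma'}(y+m).$$

Their weak limits in $L^2$ coincide, and terms whose centers escape to infinity have weak limit zero. Distinct Gaussian densities are linearly independent, and the limit of $m$ is not zero. The two first terms must therefore have the same limit, so $\boldsymbol\vartheta'-\boldsymbol\vartheta\to\boldsymbol0$.

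Along a further subsequence, the direction of this difference converges to a unit vector $\boldsymbol u$. The second parameter derivatives of $f$ are bounded in $L^2$ uniformly in $m$, so $\|\boldsymbol u^T\nabla f_{\boldsymbol\vartheta}\|\to0$. Translate and take weak limits again. Then

$$u_3\varphi-pu_1\,\partial_y\varphi+pu_2\,\partial_y^2\varphi$$

is either zero or a combination of derivatives of a Gaussian with a different center. Taking Fourier transforms shows that it vanishes in both cases. This forces $\boldsymbol u=\boldsymbol0$, a contradiction. ∎

**Range of the search.** If some $a_i=0$, then $s\le|w_i|$. Otherwise the least squares residual has norm at most $\|\boldsymbol w\|$. Thus $s\le\|\boldsymbol w\|$.

Each $y_i$ has density at most $\varphi(0)$, and so does the projection of $\boldsymbol y$ on a fixed unit vector orthogonal to the range of $\boldsymbol H$. Hence $N^{-4}\le s\le N$ with probability at least $1-3N^{-3}$. In that case,

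$$[N^{-1},N]\subset\mathcal I\subset[N^{-6},N^6].$$

The running time claim now follows from Proposition 2. Lemma 1 gives, for any candidate $\boldsymbol\theta^\circ$ in the list,

$$\mathcal D(\hat{\boldsymbol\theta})\le3\mathcal D(\boldsymbol\theta^\circ)+CL\ln N. \tag{C.2}$$

**Part (a).** Consider a fixed trial pair with $|\ln\tilde\sigma|+|\tilde p-p|\le\delta\le1$. Replacing $(1,p)$ by this pair changes each cdf by at most $\delta$, and each density by at most $C\delta$ in $L^2$. By (6), its candidate satisfies

$$\mathcal D(\boldsymbol\theta^\circ)\le C\tilde p^2\sum_i\min\left\{1,\frac{(\boldsymbol h_i^T(\boldsymbol z-\boldsymbol x))^2}{\tilde\sigma^2}\right\}+CN\delta^2. \tag{C.3}$$

If $\delta\le c_0\tilde p^2$, Proposition 2 then gives, with probability at least $1-N^{-3}$,

$$\mathcal D(\boldsymbol\theta^\circ)\le C\big(L\ln N+N\delta^2/\tilde p^2\big). \tag{C.4}$$

The full search contains a fixed pair with $\delta=2/N$. If $2/N\le c_0\tilde p^2$, (C.4) is at most $CL\ln N$. Otherwise $\tilde p^2N\le C$, and (C.3) is at most $C$ for any $\boldsymbol z$. Now (C.2) proves (15).

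**Part (b).** For any $\boldsymbol\theta'$, let $\nu^2=\ln^2\sigma'+(p'-p)^2$. Lemma 2, applied to the $\beta N$ nodes of Assumption 1, gives $\mathcal D(\boldsymbol\theta')\ge c_\beta N\min\{1,\nu^2\}$. If $\nu\le1$, (6) and the triangle inequality give $p^2\mathcal E(\boldsymbol z)\le C(\mathcal D(\boldsymbol\theta')+N\nu^2)$. Hence, with a smaller $c_\beta$,

$$\mathcal D(\boldsymbol\theta')\le c_\beta N\quad\Longrightarrow\quad\mathcal E(\boldsymbol z)+N\nu^2\le C_\beta\mathcal D(\boldsymbol\theta'). \tag{C.5}$$

This proves (16) for the full search.

For the multilevel search, we show by induction that level $k$ tries the point of its lattice nearest to the true pair. This holds for $k=0$. If it holds for $k$, (C.2) and (C.4) show that the selected candidate has

$$\mathcal D\le C\big(L\ln N+N\delta_k^2/\beta^2\big).$$

Choose $\delta_0$ so small that (C.4) applies and that this bound meets the hypothesis of (C.5) when $N\ge C_\beta L\ln N$. Before the last level $N\delta_k^2>L\ln N$, so $\nu\le(K_\beta-1)\delta_k$ for a suitable $K_\beta$. The nearest point of the next lattice is therefore tried. At the last level, (C.5) gives (16).

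Proposition 2 is used only at $O(\ln N)$ deterministic pairs, so the total failure probability is at most $N^{-2}$. ∎

## Appendix D. Proof of Theorem 3

Take $\sigma=1$ and change coordinates so that $\boldsymbol H^T\boldsymbol H=\boldsymbol I$. The leverages are then $\tau_i=\|\boldsymbol h_i\|^2$, and they sum to $L$. Let $r=1$ in case (a) and $r=p$ in case (b), and let $\pi$ be the density of the prior $\mathcal N(\boldsymbol0,r^{-2}\boldsymbol I)$.

Fix $i$ with $\tau_i>0$, and put $\boldsymbol u=\alpha\boldsymbol h_i/(r\|\boldsymbol h_i\|)$ for a small universal $\alpha$. The shift $\boldsymbol x\mapsto\boldsymbol x+\boldsymbol u$ changes $m_i$ by $\alpha\sqrt{\tau_i}/r$, and every $m_j$ by at most one.

In case (a), let $\mathcal A=\mathbb R^L$. The Kullback–Leibler divergence between the laws of $(\boldsymbol y,\boldsymbol a)$ at $\boldsymbol x+\boldsymbol u$ and at $\boldsymbol x$ is at most $\alpha^2/2$.

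In case (b), let $\mathcal A=\{\boldsymbol x:\max_j|m_j|\le1\}$. Its prior probability is at least $1-2N^{1-1/(2c_0)}\ge0.9$. For $|m|\le1$ and $|m'|\le2$, the bound $f(y|m,1,p)\ge\varphi(|y|+1)$ and the mean value theorem give

$$\int\frac{p^2[\varphi(y-m')-\varphi(y-m)]^2}{f(y|m,1,p)}\,dy\le Cp^2(m'-m)^2.$$

This $\chi^2$ divergence dominates the Kullback–Leibler divergence of one observation. For $\boldsymbol x\in\mathcal A$, the divergence between the laws of $\boldsymbol y$ is thus at most $Cp^2\|\boldsymbol u\|^2=C\alpha^2$.

In both cases, for small $\alpha$, Pinsker's inequality bounds the total variation distance by $1/2$ on $\mathcal A$. Applied to the prior and its shift, it also gives

$$\int_{\mathcal A}\min\{\pi(\boldsymbol x),\pi(\boldsymbol x+\boldsymbol u)\}\,d\boldsymbol x\ge\tfrac12.$$

Let $\mathcal R_i(\boldsymbol x)$ be the expectation of the $i$th term of (3). That term is the square of a metric, so the triangle inequality gives $\mathcal R_i(\boldsymbol x)+\mathcal R_i(\boldsymbol x+\boldsymbol u)\ge\alpha^2\tau_i/(4r^2)$ on $\mathcal A$. Therefore

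$$\int\pi\mathcal R_i\ge\frac12\int_{\mathcal A}\min\{\pi(\boldsymbol x),\pi(\boldsymbol x+\boldsymbol u)\}\big[\mathcal R_i(\boldsymbol x)+\mathcal R_i(\boldsymbol x+\boldsymbol u)\big]d\boldsymbol x\ge\frac{\alpha^2\tau_i}{16r^2}.$$

Summing over $i$ proves both bounds on $\mathcal E$. In case (b), the two densities of node $i$ are at squared $L^2$ distance at least $c\tau_i$, by (6). The same argument with the metric $\min\{1,\|\cdot\|\}$ proves the bound on $\mathcal D$. ∎

## Appendix E. Proof of Theorem 4

Set $\sigma=1$. In this appendix all constants may depend on $\beta$. Averaging Assumption 2 over the sets of size $\lfloor L/\gamma\rfloor$ gives $\lfloor L/\gamma\rfloor\le\gamma N$. Hence $N\ge L/(2\gamma^2)$, and Theorem 2(b) applies.

Define $\boldsymbol Z_i=\mathrm{diag}\{\boldsymbol h_i^T,1,1\}$, so that node $i$ has parameter $\boldsymbol\vartheta_i=\boldsymbol Z_i\boldsymbol\theta$. Let

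$$\boldsymbol J_0=\sum_i\boldsymbol Z_i^T\boldsymbol Z_i=\mathrm{diag}\{\boldsymbol H^T\boldsymbol H,N,N\},\qquad\boldsymbol Y_i=\boldsymbol Z_i\boldsymbol J_0^{-1/2}.$$

Then

$$\sum_i\boldsymbol Y_i^T\boldsymbol Y_i=\boldsymbol I,\qquad\Big\|\sum_{i\in\mathcal S}\boldsymbol Y_i^T\boldsymbol Y_i\Big\|\le\gamma\quad\text{if }|\mathcal S|\le L/\gamma. \tag{E.1}$$

Put $\boldsymbol e=\hat{\boldsymbol\theta}-\boldsymbol\theta$, $\boldsymbol d_i=\boldsymbol Z_i\boldsymbol e$ and $d^2=\sum_i\|\boldsymbol d_i\|^2=\|\boldsymbol e\|_{\boldsymbol J_0}^2$. On the event (16), (4) gives $d^2\le CL\ln N$. For large $N$, the set $\mathcal S=\{i:\|\boldsymbol d_i\|>(\ln N)^{-4}\}$ has at most $CL\ln^9N\le L/\gamma$ elements.

**Derivatives.** Let $\ell=\ln f(y|m',\sigma',p')$, with $|\ln\sigma'|\le1$ and $p'\in[\beta/2,1-\beta/2]$. This region contains the estimated pair for large $N$. For either $a\in\{0,1\}$, with $u=y-am'$,

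$$\|\nabla^k\ell\|\le C(1+u^2)^k\quad(k=1,2,3),\qquad|\partial_{m'}\ell|\le C(1+|u|). \tag{E.2}$$

To see this, let $A_0,A_1$ be the logarithms of the two summands of $f$, and let $\bar u=y-(1-a)m'$. Write $\ell=A_a+\ln(1+e^t)$, with $t=A_{1-a}-A_a$. Derivatives of $A_a$ and $A_{1-a}$ of orders one to three are $O(1+u^2)$ and $O(1+\bar u^2)$. Their first derivatives in $m'$ are $O(|u|)$ and $O(|\bar u|)$. The derivatives of $\ln(1+e^t)$ in $t$ are bounded by $C\min\{1,e^{(u^2-\bar u^2)/(2\sigma'^2)}\}$. This factor absorbs the powers of $\bar u$ and gives (E.2).

**Information.** By (E.2), the $3\times3$ information matrix of one node is bounded and Lipschitz on this region, uniformly in $m'$. Denote its value at $\boldsymbol\vartheta_i$ by $\boldsymbol K_i$. Since $f_i\le1$, we have $\boldsymbol u^T\boldsymbol K_i\boldsymbol u\ge\|\boldsymbol u^T\nabla f_i\|^2$.

Letting $\boldsymbol\vartheta'\to\boldsymbol\vartheta$ in Lemma 2 shows that $\boldsymbol K_i\succeq c\boldsymbol I$ for at least $\beta N$ nodes. For every node, the first diagonal entry is at least $p^2\|\partial_y\varphi\|^2$, so $\boldsymbol u^T\boldsymbol K_i\boldsymbol u\ge cu_1^2-C(u_2^2+u_3^2)$. Summing each of these two bounds over the nodes and combining them gives $c\boldsymbol J_0\preceq\boldsymbol J\preceq C\boldsymbol J_0$.

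Let $\hat{\boldsymbol J}=\boldsymbol J(\hat{\boldsymbol\theta})$. Using the Lipschitz property off $\mathcal S$ and (E.1) on $\mathcal S$,

$$\|\boldsymbol J_0^{-1/2}(\hat{\boldsymbol J}-\boldsymbol J)\boldsymbol J_0^{-1/2}\|\le C(\ln N)^{-4}. \tag{E.3}$$

In particular, $\hat{\boldsymbol J}$ is invertible.

**Hessian fluctuation.** Let $\ell_i$ be the log-likelihood of node $i$. Put $\boldsymbol A_i=\nabla^2\ell_i(\boldsymbol\vartheta_i)+\boldsymbol K_i$, which has zero mean, and $\boldsymbol E=\sum_i\boldsymbol Y_i^T\boldsymbol A_i\boldsymbol Y_i$.

For fixed symmetric $n\times n$ matrices $\boldsymbol X_i$ and independent signs $\zeta_i$, one has $\mathbb E\|\sum_i\zeta_i\boldsymbol X_i\|\le\sqrt{2\ln(2n)}\,\|\sum_i\boldsymbol X_i^2\|^{1/2}$ [22, Thm. 4.1.1]. Symmetrization, (E.1) and (E.2) therefore give

$$\mathbb E\|\boldsymbol E\|\le C\sqrt{\gamma\ln N}\ \mathbb E\max_i\|\boldsymbol A_i\|\le C(\ln N)^{-5/2}.$$

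By Markov's inequality and Gaussian tail bounds, the following hold together with probability at least $1-C/\ln N$:

$$\|\boldsymbol E\|\le1/\ln N,\qquad\max_i|w_i|\le3\sqrt{\ln N},\qquad\|\boldsymbol J^{-1}\boldsymbol S(\boldsymbol\theta)\|_{\boldsymbol J}^2\le L\ln N. \tag{E.4}$$

**Remainder.** Define

$$\boldsymbol r_i=\nabla\ell_i(\boldsymbol\vartheta_i+\boldsymbol d_i)-\nabla\ell_i(\boldsymbol\vartheta_i)-\nabla^2\ell_i(\boldsymbol\vartheta_i)\boldsymbol d_i,$$

and let $T=C\ln^3N$. Apply (E.2) with $a=a_i$, through Taylor's theorem if $\|\boldsymbol d_i\|\le1$ and term by term otherwise. This gives $\|\boldsymbol r_i\|\le T\|\boldsymbol d_i\|^2$, and the first entry of $\boldsymbol r_i$ is also at most $T\|\boldsymbol d_i\|$ in modulus.

Treat separately the first entries off $\mathcal S$, the first entries on $\mathcal S$, and the remaining entries. By (E.1),

$$\Big\|\sum_i\boldsymbol Y_i^T\boldsymbol r_i\Big\|\le T\left(\frac d{\ln^4N}+\sqrt\gamma\,d+\frac{d^2}{\sqrt N}\right)\le\frac{Cd}{\ln N}. \tag{E.5}$$

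Finally, expanding $\boldsymbol S(\hat{\boldsymbol\theta})$ in (17) gives the identity

$$\begin{aligned}\hat{\boldsymbol\theta}_+-\boldsymbol\theta-\boldsymbol J^{-1}\boldsymbol S(\boldsymbol\theta)={}&(\boldsymbol I-\hat{\boldsymbol J}^{-1}\boldsymbol J)\big(\boldsymbol e-\boldsymbol J^{-1}\boldsymbol S(\boldsymbol\theta)\big)\\&+\hat{\boldsymbol J}^{-1}\boldsymbol J_0^{1/2}\Big(\boldsymbol E\boldsymbol J_0^{1/2}\boldsymbol e+\sum_i\boldsymbol Y_i^T\boldsymbol r_i\Big).\end{aligned}$$

By (E.3)–(E.5), its $\boldsymbol J$-norm is at most $C\sqrt{L\ln N}/\ln N$. Squaring gives (18). ∎
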